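# Log-Linear Policy Optimization Is Not Rate-Optimal: A Quadratic Dimension Barrier in Adversarial Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cassel and Rosenberg (2024) obtain $\widetilde O(\sqrt K)$ regret over $K$ episodes of a $d$-dimensional linear Markov Decision Process (MDP) with adaptively chosen losses and full-information feedback. Their softmax policies carry a covariance matrix, and so have order $d^2$ parameters where the usual log-linear policy has $d$. We show that this cannot be simplified much further. Every deterministic or slowly changing learner with log-linear policies has worst-case regret $\widetilde\Omega(K^{2/3})$, whatever its critic or update rule, and this rate is tight. The same lower bound holds when the logits come from any fixed space of piecewise smooth functions of the features with dimension below $(d-1)(d-4)/6$. For rotation-invariant spaces we find the exact threshold: the least dimension that permits $\widetilde O(\sqrt K)$ regret is $d(d+1)/2-1$.

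## 1 Introduction

Policy Optimization (PO) methods maintain a softmax policy and adjust its logits in small steps. Given features $\phi(x,a)\in\mathbb R^d$, the standard parametrization is the log-linear policy $\pi(a\mid x)\propto\exp(\phi(x,a)^\top v)$ (Kakade, 2001; Agarwal et al., 2021). It appears well suited to linear MDPs (Jin et al., 2020), where every Q-function is linear in $\phi$.

The rate-optimal PO algorithms of Sherman et al. (2024) and Cassel and Rosenberg (2024) nevertheless use larger classes. The latter algorithm, Contracted Features Policy Optimization (CFPO), has regret $\widetilde O(\sqrt{H^4d^3K}+\sqrt{H^5dK})$ against an adaptive adversary, where $H$ is the horizon. Its logits include an elliptical bonus, and so depend on a $d\times d$ covariance matrix. These $d^2$ parameters enter the covering number in the analysis. They account for the factor $\sqrt d$ between that bound and the $\Omega(\sqrt{H^3d^2K})$ lower bound of Zhou et al. (2021). A smaller policy class would therefore promise both a simpler algorithm and a better bound.

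In this paper we ask how small a fixed linear space of logits can be. We prove three results.

1. **Log-linear policies have regret $\widetilde\Theta(K^{2/3})$.** The lower bound holds with six states, two actions, $d=4$ and $H=3$. A pure exploration warm-up followed by ordinary PO attains this rate.
2. **Fixed policy features need dimension $\Omega(d^2)$.** The lower bound persists for every fixed, piecewise smooth transformation of $\phi$ with fewer than $(d-1)(d-4)/6$ coordinates.
3. **Dimension $d(d+1)/2-1$ suffices.** Traceless quadratic logits achieve regret $\widetilde O(\sqrt{H^4d^3K})$. Every rotation-invariant space of smaller dimension suffers $\widetilde\Omega(K^{2/3})$.

The lower bounds are information-theoretic. They require only that the learner's next policy can be approximately predicted from the past. This holds when the policy is a function of the data, as in CFPO, and also for randomized learners that take small steps. The bounds survive an arbitrary warm-up of length $\widetilde O(\sqrt K)$, as well as forced exploration at rate $\widetilde O(K^{-1/2})$.

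The proof has two parts. We construct an adversary that pins the learner's expected feature vector to a chosen point. We then use a geometric argument to show that every small space of logits has a point at which it cannot explore.

### 1.1 Related work

**Policy optimization in linear MDPs.** For adversarial losses with full information, Zhong and Zhang (2023) obtained regret $\widetilde O(K^{3/4})$. Sherman et al. (2024) reached $\widetilde O(\sqrt K)$ using a warm-up, and Cassel and Rosenberg (2024) replaced the warm-up by feature contraction. Moulin et al. (2025) developed a related mechanism for discounted problems. All of these place a data-dependent nonlinear bonus in the logits. Under bandit feedback and an oblivious adversary, $\sqrt K$ regret is also known (Liu et al., 2024, 2026; Levy et al., 2026). We know of no earlier lower bound in our setting that exceeds $\sqrt K$ because of the policy parametrization alone.

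**Parametric policies.** Lin et al. (2026) study log-linear actors for a fixed reward function, assuming that the policy features approximate the critic well. Li et al. (2026) prove an offline lower bound for policies that share parameters across states. Our obstruction is different: the log-linear class contains a near-optimal policy for every loss, and is closed under exact mirror descent updates.

**Settings in which linear logits suffice.** With known transitions, the algorithm of Even-Dar et al. (2009) is log-linear and has $\sqrt K$ regret. With fixed losses, greedy linear policies achieve this rate (Zanette et al., 2020). With one-hot features every softmax policy is log-linear, including those of Cai et al. (2020). Our lower bound uses unknown transitions, changing losses and function approximation together.

**Sources of the techniques.** Playing against a predictable learner goes back to Cover (1965). The final two-point argument is the usual one for costly information (Cesa-Bianchi et al., 2006). Our smallest example resembles that of Lattimore and Szepesvári (2017), which combines nearly identical actions with an informative suboptimal one. In adversarial linear bandits, high-probability bounds have been obtained through a nonlinear bias in exponential weights (Bartlett et al., 2008) or through barrier geometry (Lee et al., 2020; Zimmert and Lattimore, 2022).

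Our upper bounds represent policies by their expected features, following Liu et al. (2024, 2026). The latter also use optimistic value iteration as a linear optimization oracle, and play random mixtures of its outputs. To play a single policy instead, we combine a fixed point with a surrogate loss in the style of Cutkosky and Orabona (2018).

## 2 Problem setup

**Linear MDP.** We use the adversarial setting of Cassel and Rosenberg (2024). There are finite state and action sets $\mathcal X,\mathcal A$, an initial state $x_1$, and a horizon $H$. A known feature map $\phi$ takes values in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The transitions, and the losses of episode $k$, are

$$P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x'),\qquad \ell^k_h(x,a)=\phi(x,a)^\top\theta^k_h\in[0,1].$$

Here $\|\theta_h^k\|\le\sqrt d$ and $\|\sum_x|\psi_h(x)|\|\le\sqrt d$, with the absolute value taken entrywise. The learner does not know $\psi$.

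**Interaction protocol and regret.** The *history* before episode $k$ consists of the earlier policies, trajectories and loss vectors. The adversary chooses $\theta^k$ as a function of this history. Simultaneously, the learner chooses a Markov policy $\pi^k$, possibly at random. It then observes a trajectory of $\pi^k$ and all of $\theta^k$. Writing $V^{k,\pi}$ for the expected total loss of $\pi$ under $\ell^k$,

$$\mathrm{Regret}=\sum_{k=1}^K V^{k,\pi^k}-\min_\pi\sum_{k=1}^K V^{k,\pi}.$$

We bound its expectation. Since $\mathrm{Regret}\le HK$, our lower bounds also rule out better rates with probability $1-1/K$.

**Logit spaces.** Let $F$ be a finite-dimensional linear space of functions $\mathbb B\to\mathbb R$. The class $\Pi_F$ consists of the policies

$$\pi_h(a\mid x)\propto\exp f_h(\phi(x,a)),\qquad f_1,\dots,f_H\in F.$$

No bound is imposed on the coefficients. We consider two kinds of space.

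- $F$ is *invariant* if its members are continuous and $f\circ U\in F$ for every $f\in F$ and orthogonal matrix $U$.
- $F$ is *regular* if its members are $C^\infty$ on a dense open subset of $\mathbb B$. Examples include spans of polynomials, Fourier features, and the outputs of a fixed ReLU network.

The following spaces are both invariant and regular:

$$F_{\rm lin}=\{\phi\mapsto\phi^\top v\},\qquad F_{\rm quad}=\{\phi\mapsto\phi^\top M\phi:\ M=M^\top,\ \operatorname{tr}M=0\}.$$

Their dimensions are $d$ and $d(d+1)/2-1$.

**Learners.** Let $\operatorname{dist}(\pi,\pi')$ be the largest total variation distance between $\pi_h(\cdot\mid x)$ and $\pi'_h(\cdot\mid x)$ over all $h,x$. A learner is an *$(F,B)$-learner* if some rule maps the known problem data and the history before episode $k$ to a *forecast* $\bar\pi^k\in\Pi_F$, such that

$$\mathbb E\sum_{k=1}^K\operatorname{dist}(\pi^k,\bar\pi^k)\le B$$

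in every linear MDP and against every adversary. The main examples are as follows.

- A learner that selects $\pi^k\in\Pi_F$ deterministically from the history has $B=0$.
- Starting such a learner with an arbitrary warm-up of $N$ episodes adds $N$ to $B$. Mixing its policies with any exploration policy at rate $\gamma$ adds $\gamma K$.
- For a randomized learner playing in $\Pi_F$, take $\bar\pi^k=\pi^{k-1}$. If its logits move by $\widetilde O(K^{-1/2})$ per episode, apart from $\widetilde O(\sqrt K)$ resets, then $B=\widetilde O(\sqrt K)$.

**Notation.** We write $\|v\|_M=\sqrt{v^\top Mv}$ and $\psi_hV=\sum_x\psi_h(x)V(x)$. The vectors $e_i$ form the standard basis, and logarithms are natural.

## 3 The role of the bonus in the policy

Before stating the results, we explain informally what a nonlinear bonus does that linear logits cannot. Consider three equally likely states $x_+,x_-,x_0$ with actions $\{0,1\}$. Switching from action $0$ to action $1$ changes the feature vector by, respectively,

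$$z_+=\frac{e_1+e_2}4,\qquad z_-=\frac{e_1-e_2}4,\qquad z_0=\frac{\lambda e_1}4,\qquad\text{where }\lambda=\frac1{\log K}.\tag{1}$$

Suppose that the unknown part of the dynamics acts along $e_2$, and that only action $1$ at $x_\pm$ reveals anything about it.

There are two ways to shift the expected feature vector by a small multiple of $\lambda e_1$. The learner can take action $1$ with constant probability at $x_0$, or with probability of order $\lambda$ at both $x_+$ and $x_-$. The two policies have the same value under every linear loss. The second therefore explores at no cost.

A log-linear policy cannot take the second option. Its log-odds for action $1$ satisfy

$$l_++l_-=2l_0/\lambda.\tag{2}$$

If $l_0\le-1$, one of the two informative actions has probability at most $1/K$. To keep the $e_2$-coordinate of the mean at zero, the other must be equally rare. A bonus that grows with the square of that coordinate breaks (2), because it raises $l_+$ and $l_-$ together.

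Without such a term, the learner must move its expected features in order to explore. An adaptive adversary can charge for each such move. Resolving an effect of size $\Delta$ then costs about $\Delta^{-2}$, while ignoring it costs about $\lambda K\Delta$. These balance at $(\lambda K)^{2/3}$.

## 4 Construction and main results

All our hard instances have the following form. A *gadget* consists of a number $\kappa\in[2/3,3/4]$, a finite set $S$, and vectors $u,o_x,z_x\in\mathbb R^{d-1}$ for $x\in S$, satisfying

$$\|u\|\le1,\qquad u^\top o_x=0,\qquad\|o_x\|\le\tfrac12,\qquad\|o_x+z_x\|\le\tfrac12.$$

The state set is $S\cup\{x_1,x_{\rm bad},x_{\rm good}\}$, and $\mathcal A=\{0,1\}$. The features are $\phi(x,a)=(\kappa,\zeta(x,a))$. For $x\in S$ we set $\zeta(x,a)=o_x+az_x$. At $x_1,x_{\rm bad},x_{\rm good}$ we set $\zeta=0,\ e_1/2,\ -e_1/2$, respectively, for both actions.

Given a sign $s\in\{\pm1\}$ and $\Delta\in(0,1/8]$, episode $k$ proceeds as follows.

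1. The first step has zero loss and leads to a uniformly random state of $S$.
2. The second step has loss $\frac12+g_k^\top\zeta$, where the adversary chooses $\|g_k\|\le1$. It leads to $x_{\rm bad}$ with probability $\frac12+s\Delta u^\top\zeta$, and otherwise to $x_{\rm good}$.
3. The third step has loss $\frac12+e_1^\top\zeta$. It and all later steps lead to $x_1$, and later steps have zero loss.

These rules are linear in $\phi$, because its first coordinate is constant. Since $\|\zeta\|\le1/2$, all losses and probabilities lie in $[0,1]$. Moreover,

$$\|\phi\|^2\le\tfrac9{16}+\tfrac14,\qquad\|\theta_h^k\|^2\le\tfrac1{4\kappa^2}+1<2,\qquad\Big\|\sum_x|\psi_h(x)|\Big\|^2\le\tfrac1{\kappa^2}+4\Delta^2<3.$$

Thus every gadget defines valid linear MDPs whenever $d,H\ge3$.

**Theorem 1 (Invariant spaces).** *Let $d\ge4$, $H\ge3$, $K\ge700$ and $c=1/2100$. Let $F$ be invariant with $\dim F<d(d+1)/2-1$, for example $F=F_{\rm lin}$. For every $(F,B)$-learner with $B\le c(K/\log K)^{2/3}$, there are a linear MDP with six states and two actions, and an adversary, such that*

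$$\mathbb E[\mathrm{Regret}]\ge c\,(K/\log K)^{2/3}.$$

**Theorem 2 (Regular spaces).** *Let $d\ge5$ and $H\ge3$. Let $F$ be regular with $\dim F<(d-1)(d-4)/6$. There are constants $c_F>0$ and $K_F$ for which the following holds whenever $K\ge K_F$. For every $(F,B)$-learner with $B\le c_F(K/\log K)^{2/3}$, there are a linear MDP with $O(d^2)$ states and two actions, and an adversary, such that*

$$\mathbb E[\mathrm{Regret}]\ge c_F\,(K/\log K)^{2/3}.$$

The next theorem, proved in Appendix A, shows that the dimension threshold and the exponent are tight, and that the forecast assumption is needed.

**Theorem 3 (Upper bounds).** *There are learners with the following guarantees in every linear MDP and against every adversary.*

*(a) An $(F_{\rm quad},0)$-learner with expected regret $\widetilde O(\sqrt{H^4d^3K})$.*

*(b) An $(F_{\rm lin},0)$-learner with expected regret $\widetilde O(dH^{5/3}K^{2/3}+H^2\sqrt K)$.*

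*(c) A learner that draws a fresh random policy from $\Pi_{F_{\rm lin}}$ in each episode, with expected regret $\widetilde O(\sqrt{H^4d^3K})$.*

*Here $\widetilde O$ hides polylogarithmic factors in $d,H,K,|\mathcal A|$.*

Consequently, consider the least $\dim F$ for which an $(F,0)$-learner can guarantee $\widetilde O(\sqrt K)$ regret, with $H\ge3$. Among regular spaces it is $\Theta(d^2)$. Among invariant spaces it is exactly $d(d+1)/2-1$, for every $d\ge4$.

**Discussion.** Within one epoch, the logits of CFPO lie in a regular space of dimension at most $d+1$, spanned by the contracted features and the bonus. The algorithm escapes Theorem 2 because this space depends on the observed covariance matrix. Our results rule out several natural simplifications.

- One cannot keep optimism in the critic and project the actor onto log-linear policies. The lower bound does not depend on how the actor is computed.
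- One cannot replace the bonus by random linear perturbations of a critic while keeping a log-linear actor with steps of size $\widetilde O(K^{-1/2})$.
- One cannot rescue log-linear policies by restoring a warm-up of length $\widetilde O(\sqrt K)$.
- One cannot remove the extra $\sqrt d$ by running the covering argument on a fixed regular space of dimension $O(d)$.

The results have limits. They concern the policy parametrization, and do not raise the minimax regret of unrestricted learners. They do not cover nonlinearly parametrized logits, links other than softmax, or policy features that are not functions of $\phi$. The lower bounds use an adaptive adversary, and Theorem 2 fixes $F$ before $K$ grows. Finally, we do not claim that the learners of Theorem 3 are computationally efficient.

## 5 Analysis

We first reduce the lower bounds to a static property of a gadget. We then construct gadgets with this property for invariant and for regular spaces.

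### 5.1 Pinning the expected features

In a gadget, a policy matters only through $p_x=\pi_2(1\mid x)$ for $x\in S$. Define its *mean* and its *information* by

$$m(p)=\frac1{|S|}\sum_{x\in S}p_xz_x,\qquad I(p)=\frac1{|S|}\sum_{x\in S}p_x(u^\top z_x)^2.$$

Up to a term that does not depend on the policy, its value in episode $k$ is

$$(g_k+s\Delta u)^\top m(p).\tag{3}$$

Since $\|z_x\|\le1$ and $|u^\top z_x|=|u^\top(o_x+z_x)|\le1/2$, we also have

$$\|m(p)-m(p')\|\le\|p-p'\|_\infty,\qquad|I(p)-I(p')|\le\tfrac14\|p-p'\|_\infty.\tag{4}$$

Call the gadget an *$\varepsilon$-trap* for $F$ if there are $m_0,v\in\mathbb R^{d-1}$ with $u^\top v=\varepsilon>0$ such that:

- **(T1)** both $m_0+v$ and $m_0-v$ are means of Markov policies;
- **(T2)** every policy in $\Pi_F$ satisfies $I(p)\le\|m(p)-m_0\|+1/K$.

**Lemma 4 (Pinning).** *Suppose that $F$ has an $\varepsilon$-trap and $T=(\varepsilon K)^{2/3}\ge1$. Set $\Delta=1/(8\sqrt T)$. For every $(F,B)$-learner with $B\le T/100$, there are a sign $s$ and an adversary such that $\mathbb E[\mathrm{Regret}]\ge T/50$.*

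**Proof.** Let $p^k$ and $\bar p^k$ correspond to $\pi^k$ and its forecast. Put

$$r_k=\|m(\bar p^k)-m_0\|,\qquad \epsilon_k=\|p^k-\bar p^k\|_\infty.$$

The adversary plays $g_k=(m(\bar p^k)-m_0)/r_k$, or $g_k=0$ if $r_k=0$. This rule depends only on the history, and is the same for both signs.

By (4) and $\Delta\le1/8$,

$$(g_k+s\Delta u)^\top(m(p^k)-m_0)\ge\tfrac78r_k-\tfrac98\epsilon_k.$$

Let $X=\sum_kg_k^\top v$, and note that $K\Delta\varepsilon=T/8$. Comparing with the better of the two policies in (T1), and using (3), gives

$$\mathrm{Regret}\ge Y_s-\tfrac98\sum_k\epsilon_k,\qquad\text{where }Y_s=\tfrac78\sum_kr_k+\Big|X+\frac{sT}8\Big|.\tag{5}$$

Let $\mathbb P_s$ be the law of the interaction under sign $s$, including the learner's internal randomness. Suppose for contradiction that $\mathbb E_sY_s<T/32$ for both signs. Then $\mathbb E_+\sum_kr_k\le T/28$. By (T2) and (4),

$$\mathbb E_+\sum_kI(p^k)\le\frac T{28}+1+\frac B4\le2T.$$

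The conditional laws under $\mathbb P_+$ and $\mathbb P_-$ differ only at the second transition of each episode. After $(x,a)$, that transition is Bernoulli with parameter $\frac12\pm t$, where $t=a\Delta u^\top z_x$ and $|t|\le1/16$. The KL divergence between these two laws is

$$2t\log\frac{1+2t}{1-2t}\le\frac{8t^2}{1-2|t|}\le10t^2.$$

The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le10\Delta^2\,\mathbb E_+\sum_kI(p^k)\le\frac{20}{64}<\frac12.$$

By Pinsker's inequality, $\mathbb P_+(X\ge0)+\mathbb P_-(X<0)\ge1/2$. The first event implies $Y_+\ge T/8$, and the second implies $Y_-\ge T/8$. Hence $\mathbb E_+Y_++\mathbb E_-Y_-\ge T/16$, a contradiction.

For some sign, (5) thus gives $\mathbb E[\mathrm{Regret}]\ge T/32-9B/8\ge T/50$. ∎

### 5.2 Invariant spaces

**Proof of Theorem 1.** Take $\kappa=2/3$, $S=\{x_+,x_-,x_0\}$ and $u=e_2$, with the displacements in (1). Set $o_\pm=-e_1/4$ and $o_0=-z_0/2+te_3$, where $t$ is chosen so that $\|o_0\|=1/4$. All six vectors $o_x+az_x$ then have norm $1/4$. The corresponding features therefore lie on one sphere centered at the origin of $\mathbb R^d$.

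The restriction of $F$ to that sphere is invariant and has dimension below $d(d+1)/2-1$. By Lemma 9 in Appendix B, it consists of affine functions. Every policy in $\Pi_F$ therefore has log-odds linear in $z_x$, and satisfies (2).

For this gadget,

$$12\,m(p)=(p_++p_-+\lambda p_0)e_1+(p_+-p_-)e_2,\qquad I(p)=\frac{p_++p_-}{48}.$$

Let $m_0=\lambda e_1/96$ and $v=\lambda e_2/96$, so that $\varepsilon=\lambda/96$. To verify (T1), set one of $p_\pm$ to $\lambda/8$ and the other two probabilities to zero.

To verify (T2), let $r=12\|m(p)-m_0\|$. Then

$$p_++p_-+\lambda p_0\le\lambda/8+r,\qquad|p_+-p_-|\le r.$$

If $r\ge\lambda/8$, the first inequality gives $p_++p_-\le2r$.

Otherwise it gives $p_0\le1/4$, and so $l_0\le-\log3\le-1$. By (2), $\min\{l_+,l_-\}\le-\log K$. Hence $\min\{p_+,p_-\}\le1/K$, and the second inequality gives $p_++p_-\le r+2/K$.

In both cases $I(p)\le(2r+2/K)/48\le\|m(p)-m_0\|+1/K$.

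For $K\ge700$ we have $\varepsilon K\ge1$. Also $T\ge(K/\log K)^{2/3}/21$, since $96^{2/3}<21$. Lemma 4 completes the proof. ∎

### 5.3 Regular spaces

For a general $F$, we need a surface on which the class cannot express a bonus. The next lemma finds a surface with two affine coordinates $y=(y_1,y_2)$, such that every function in the class that vanishes at $y=0$ is linear in $y$. In particular, the class cannot express $y_2^2$ there.

The quadratic threshold arises as follows. Whenever the search for this surface fails, we can give up three dimensions of the domain and remove about $d$ dimensions from the function space.

**Lemma 5 (Flat slice).** *Let $G$ be a linear space of $C^\infty$ functions on a nonempty open set $\Omega\subseteq\mathbb R^n$. Suppose that $G$ contains the affine functions and that*

$$\dim G<(n+1)(n+4)/6.$$

*Then there are a nonempty open set $O$ in some Euclidean space, a number $\rho>0$, and a smooth map $\sigma:O\times(-2\rho,2\rho)^2\to\Omega$ such that:*

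*(i) $\sigma$ has an affine left inverse;*

*(ii) if $f\in G$ and $f(\sigma(t,0))=0$ for all $t\in O$, then $f(\sigma(t,y))=c^\top y$ for all $(t,y)$, for some $c\in\mathbb R^2$.*

**Proof.** We use induction on $n$. Since $\dim G\ge n+1$, the statement is vacuous for $n\le2$. Let $n\ge3$.

Replace $\Omega$ by a nonempty open subset on which the restriction of $G$ has least dimension, and replace $G$ by that restriction. Now no nonzero member of $G$ vanishes on a nonempty open set. Fix an inner product on $G$.

*A family of slices.* Write points as $(t,y)\in\mathbb R^{n-2}\times\mathbb R^2$. Choose an open ball $O\subset\mathbb R^{n-2}$ and a nonempty open set $\mathcal U$ of affine maps $\alpha:\mathbb R^{n-2}\to\mathbb R^2$, such that $(t,\alpha(t))\in\Omega$ for all $t\in\overline O$ and $\alpha\in\mathcal U$. Define

$$(R_\alpha f)(t)=f(t,\alpha(t))\quad(t\in O),\qquad Z_\alpha=\{f\in G:R_\alpha f=0\}.$$

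The two components of $y-\alpha(t)$ belong to $Z_\alpha$, so $\dim Z_\alpha\ge2$.

Let $r$ be the largest rank of $R_\alpha$ over $\mathcal U$, attained at $\alpha_0$. Choose $t_1,\dots,t_r\in O$ so that the functionals $f\mapsto f(t_i,\alpha(t_i))$ are independent at $\alpha=\alpha_0$. Shrink $\mathcal U$ to a ball around $\alpha_0$ on which they remain independent. Their common kernel contains $Z_\alpha$, and equals it by maximality of $r$. The orthogonal projection onto $Z_\alpha$ is therefore smooth in $\alpha$.

Given an affine map $\chi:\mathbb R^{n-2}\to\mathbb R^2$, we can thus extend any $f\in Z_\alpha$ to a smooth curve $f_\vartheta\in Z_{\alpha+\vartheta\chi}$ with $f_0=f$. Let $\dot f\in G$ be its derivative at zero. Differentiating the identity $f_\vartheta(t,\alpha(t)+\vartheta\chi(t))=0$ gives

$$(R_\alpha\dot f)(t)=-\chi(t)^\top\nabla_yf(t,\alpha(t)).\tag{6}$$

*Case 1: for some $\alpha\in\mathcal U$, $f\in Z_\alpha$ and $i\in\{1,2\}$, the function $g(t)=\partial_{y_i}f(t,\alpha(t))$ is not constant on $O$.*

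Choose $t_0\in O$ with $\nabla g(t_0)\ne0$. By (6), the space $R_\alpha G$ contains the product of $g$ with every scalar affine function. It also contains the affine functions. Hence it contains

$$\{A\cdot(g-g(t_0)):\ A:\mathbb R^{n-2}\to\mathbb R\text{ affine}\}.\tag{7}$$

This space has dimension $n-1$, because $g-g(t_0)$ is nonzero on an open set.

By the implicit function theorem, the level set $\{g=g(t_0)\}$ is, near $t_0$, a smooth graph over $n-3$ of the coordinates. Let $\gamma$ parametrize this graph, and put $\sigma'=(\gamma,\alpha\circ\gamma)$. A coordinate projection is a left inverse of $\sigma'$. In particular, $G'=\{f\circ\sigma':f\in G\}$ contains the affine functions on its domain.

Applying $R_\alpha$ removes at least two dimensions from $G$. Restricting further to the level set annihilates (7). Therefore

$$\dim G'\le\dim G-2-(n-1)<\frac{(n-2)(n+1)}6.$$

This is the hypothesis of the lemma in dimension $n-3$. Composing $\sigma'$ with the map supplied by induction proves the claim in this case.

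*Case 2: for all $\alpha\in\mathcal U$ and $f\in Z_\alpha$, the vector $\nabla_yf(t,\alpha(t))$ is constant on $O$.*

Let $Z'_\alpha\subseteq Z_\alpha$ be the subspace on which this constant is zero. Then

$$Z_\alpha=\operatorname{span}\{y_1-\alpha_1(t),\ y_2-\alpha_2(t)\}\oplus Z'_\alpha.\tag{8}$$

We show that $Z'_\alpha=0$. This subspace is defined by the $r$ conditions above together with $\nabla_yf(t_1,\alpha(t_1))=0$. These $r+2$ conditions are independent by (8), and smooth in $\alpha$. So the orthogonal projection $P_\alpha$ onto $Z'_\alpha$ is smooth.

Take $f\in Z'_\alpha$ and an affine map $\chi$, and let $f_\vartheta=P_{\alpha+\vartheta\chi}f$. By (6), $\dot f\in Z_\alpha$. Differentiating the identity $\nabla_yf_\vartheta(t,\alpha(t)+\vartheta\chi(t))=0$ gives

$$\nabla_y\dot f(t,\alpha(t))=-\nabla_y^2f(t,\alpha(t))\,\chi(t).\tag{9}$$

By the assumption of this case, the left side is constant in $t$. So the right side is constant in $t$ for every affine $\chi$. Constant choices of $\chi$ show that $\nabla_y^2f(t,\alpha(t))$ is a constant matrix. Now let $\chi(t)$ be $e_i$ times the first coordinate of $t$, for $i=1,2$. These choices show that the matrix is zero. By (9), $\dot f\in Z'_\alpha$ for every $\chi$.

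Write $P=P_\alpha$, and let $\dot P$ be its derivative in direction $\chi$. We have shown that $(I-P)\dot PP=0$. Differentiating $P^2=P$ gives $\dot P=\dot PP+P\dot P$, and hence $P\dot PP=0$. Thus $\dot PP=0$. Transposing gives $P\dot P=0$, and so $\dot P=0$.

It follows that $Z'_\alpha$ is the same subspace for all $\alpha\in\mathcal U$. Its members vanish on the union of the graphs of these maps over $O$, which has nonempty interior. Hence $Z'_\alpha=0$.

Finally, fix $\alpha\in\mathcal U$ and set $\sigma(t,y)=(t,\alpha(t)+y)$, with $\rho$ small enough that the image lies in $\Omega$. Property (i) is immediate, and (ii) follows from (8). ∎

We now turn this slice into a trap. Pairs of uninformative states on opposite sides of $y_1=0$ will force the logit to be steep, and comparatively small at $y=0$. By Lemma 5, it must then be large in absolute value at one of two informative states.

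**Proof of Theorem 2.**

*Choosing the slice.* By regularity, we can choose $\kappa\in(2/3,3/4)$, a number $\kappa'>0$, and a nonempty open set $\Omega\subset\mathbb R^{d-2}$ with the following property. For every $\xi\in\Omega$, we have $\|(\xi,\kappa')\|<1/2$, and all members of $F$ are smooth near $(\kappa,\xi,\kappa')$.

Let $G$ be spanned by the affine functions on $\Omega$ and the functions $\xi\mapsto f(\kappa,\xi,\kappa')$ for $f\in F$. Then

$$\dim G\le\dim F+d-1<(d-1)(d+2)/6.$$

Apply Lemma 5 with $n=d-2$, and set $z(t,y)=(\sigma(t,y),\kappa')$.

The map $\sigma$ has an affine left inverse, and the last coordinate of $z$ is a nonzero constant. Hence there are $w,u\in\mathbb R^{d-1}$ with

$$w^\top z(t,y)=y_1,\qquad u^\top z(t,y)=y_2.$$

After rescaling $y$ and $\rho$, we may assume $\|w\|,\|u\|\le1$. Since $\|z\|<1/2$, this implies $\rho\le1/2$.

*A norm on the logits.* Let $\bar G=\{f\circ\sigma:f\in G\}$. Choose $t_1,\dots,t_J\in O$, with $1\le J\le\dim G$, such that a member of $\bar G$ that vanishes at all $(t_j,0,0)$ vanishes on $O\times\{0\}$. For $l\in\bar G$, write $l_\pm=l(t_1,\rho,\pm\rho)$ and define

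$$\|l\|_*=\max\Big\{|l_+|,\ |l_-|,\ \max_j|l(t_j,0,0)|\Big\}.$$

This is a norm. Indeed, if $\|l\|_*=0$, then Lemma 5 gives $l=c^\top y$, and $l_+=l_-=0$ forces $c=0$.

As $\bar G$ is finite-dimensional, there is a constant $L\ge1/\rho$ such that

$$|\partial_{y_1}l(t_j,y_1,0)|\le L\|l\|_*\qquad\text{for all }l\in\bar G,\ j\le J,\ |y_1|\le\rho.\tag{10}$$

None of these choices depends on $K$. For $K\ge3$, let $\delta=1/(L\log K)$, so that $\delta<\rho$ and $\delta L<1$.

*The gadget.* All offsets $o_x$ are zero. There are two informative states $x_\pm$, with displacements $z(t_1,\rho,\pm\rho)$. There are $2J$ further states, with displacements $z(t_j,\pm\delta,0)$. Thus $|S|=2J+2=O(d^2)$.

A policy in $\Pi_F$ with step-two logit function $f$ has log-odds

$$l(t,y)=f(\kappa,z(t,y))-f(\kappa,0).$$

This function belongs to $\bar G$, since $\bar G$ contains the constants.

Let $p^\circ_x=\mathbf 1\{w^\top z_x<0\}$. Obtain $p^{(+)}$ from $p^\circ$ by raising the entry at $x_+$ from zero to $\delta/(8\rho)$, and define $p^{(-)}$ in the same way at $x_-$. Define $m_0$ and $v$ by $m_0\pm v=m(p^{(\pm)})$. Then (T1) holds, and

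$$\varepsilon=u^\top v=\frac\delta{8|S|},\qquad u^\top m_0=0,\qquad w^\top(m_0-m(p^\circ))=\frac\delta{8|S|}.$$

*Verifying (T2).* Fix a policy in $\Pi_F$, and let $r=|S|\,\|m(p)-m_0\|$. Taking inner products with $w$ and $u$ gives

$$\sum_{x\in S}|p_x-p_x^\circ|\,|w^\top z_x|\le\frac\delta8+r,\qquad\rho\,|p_+-p_-|\le r.\tag{11}$$

If $r\ge\delta/8$, the first inequality yields $\rho(p_++p_-)\le2r$.

Suppose instead that $r<\delta/8$. Every state in $S$ has $|w^\top z_x|\ge\delta$, so (11) gives $|p_x-p_x^\circ|\le1/4$ throughout $S$. Consequently

$$l(t_j,\delta,0)\le-1,\qquad l(t_j,-\delta,0)\ge1,\qquad l_\pm\le-1.$$

By (10) and the mean value theorem, $\|l\|_*\ge1/(\delta L)=\log K$.

For each $j$, the function $y_1\mapsto l(t_j,y_1,0)$ has a zero in $[-\delta,\delta]$. Using (10) again,

$$|l(t_j,0,0)|\le\delta L\|l\|_*<\|l\|_*.$$

The maximum defining $\|l\|_*$ is therefore attained by $|l_+|$ or $|l_-|$. Both logits are negative, so $\min\{l_+,l_-\}\le-\log K$. Thus $\min\{p_+,p_-\}\le1/K$, and (11) gives $\rho(p_++p_-)\le r+2\rho/K$.

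In both cases, using $\rho\le1/2$,

$$I(p)=\frac{\rho^2(p_++p_-)}{|S|}\le\frac{2\rho r+2\rho^2/K}{|S|}\le\|m(p)-m_0\|+\frac1K.$$

The gadget is an $\varepsilon$-trap with $\varepsilon=1/(8|S|L\log K)$. Once $\varepsilon K\ge1$, Lemma 4 proves the theorem with $c_F=(8|S|L)^{-2/3}/100$. ∎

## A Analysis of the upper bounds

We define a good event shared by the three learners, and then prove each part of Theorem 3.

**Models and expected features.** A *model* is any $\psi'$ that defines transition probabilities with the given features and satisfies the normalization in Section 2. The set of models is compact, and $\psi$ denotes the true one. Let

$$\mu^{\pi,\psi'}=\big(\mathbb E_{\pi,\psi'}\,\phi(x_h,a_h)\big)_{h\le H}\in\mathbb R^{dH},$$

and define the compact convex set

$$W=\{w\in\mathbb R^{dH}:\ \|w_h\|\le\sqrt d,\ |\phi(x,a)^\top w_h|\le1\text{ for all }h,x,a\}.$$

Then $\theta^k\in W$, $V^{k,\pi}=\langle\theta^k,\mu^{\pi,\psi}\rangle$, and $\|\mu^{\pi,\psi'}\|\le\sqrt H$.

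**Value and policy classes.** Set $\tau=KH\log(e|\mathcal A|)$. Let $\mathcal Q$ consist of the functions

$$q=\phi^\top v-\phi^\top M\phi-c,\qquad\|v\|\le H\sqrt d,\quad0\preceq M\preceq KI,\quad c\in[0,1].$$

Write $\pi_q(a\mid x)\propto e^{-\tau q(x,a)}$ and $\langle\pi_q,q'\rangle(x)=\sum_a\pi_q(a\mid x)q'(x,a)$. The variational formula for softmax gives

$$\langle\pi_q,q\rangle(x)\le\min_aq(x,a)+\frac{\log|\mathcal A|}{\tau}\le\min_aq(x,a)+\frac1{KH}.\tag{12}$$

Let $\Pi_2$ contain the policies that use some $\pi_q$ with $q\in\mathcal Q$ at each step. Let $\Pi_1\subseteq\Pi_2$ be the subclass with $M=0$. Clearly $\Pi_1\subseteq\Pi_{F_{\rm lin}}$.

We also have $\Pi_2\subseteq\Pi_{F_{\rm quad}}$. Indeed, $\nu=\sum_x\psi_1(x)$ satisfies $\phi^\top\nu=1$ at every state-action pair. At these pairs, for every $t\in\mathbb R$,

$$\phi^\top v-\phi^\top M\phi-t=\phi^\top\Big(\tfrac12(v\nu^\top+\nu v^\top)-M-t\nu\nu^\top\Big)\phi.$$

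Since $\nu\ne0$, we can choose $t$ to make the matrix traceless. Additive constants do not affect softmax.

Let $\operatorname{clip}_j$ denote clipping to $[-j,j]$, and define

$$\mathcal V=\{\operatorname{clip}_j\langle\pi_q,q'\rangle:\ q,q'\in\mathcal Q,\ j\in\{0,\dots,H\}\}.$$

Each $q$ has $O(d^2)$ parameters of norm $O((H+K)\sqrt d)$, and is $O(1)$-Lipschitz in them in supremum norm. Moreover, $\|q\|_\infty\le H\sqrt d+K+1$, and $\|\pi_q(\cdot\mid x)-\pi_{\tilde q}(\cdot\mid x)\|_1\le2\tau\|q-\tilde q\|_\infty$. Covering the parameters thus gives a $1/(2K)$-cover of $\mathcal V$ whose log-size is $O(d^2\log(2d\tau))$.

**Good event.** Let $\phi_h^k=\phi(x_h^k,a_h^k)$, and define

$$\Lambda_h^k=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top,\qquad\widehat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^jV(x_{h+1}^j).$$

Let $\Psi_k$ be the set of models $\psi'$ such that

$$\|(\psi'_h-\widehat\psi_h^j)V\|_{\Lambda_h^j}\le\beta\qquad\text{for all }j\le k,\ h<H,\ V\in\mathcal V.$$

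These sets are compact and decreasing. By Lemma 10, for a suitable $\beta=\Theta(Hd\sqrt{\log(2d\tau)})$, the good event $\mathcal E=\{\psi\in\Psi_K\}$ has probability at least $1-1/K$. Its complement contributes at most $H$ to the expected regret. Each learner plays uniformly if a confidence set that it needs is empty.

If $K\le\beta^2d$, all three bounds follow from $\mathrm{Regret}\le HK$. We therefore assume $K>\beta^2d$. Define the quadratic bonus and its expectation by

$$b_h^k=\beta\Big(\sqrt{d/K}+\sqrt{K/d}\,\|\phi\|^2_{(\Lambda_h^k)^{-1}}\Big),\qquad U_k(\pi)=\mathbb E_{\pi,\psi}\sum_hb_h^k(x_h,a_h).$$

The constant term of $b_h^k$ is at most one, and its matrix is at most $KI$.

On $\mathcal E$, every $\psi'\in\Psi_k$, $V\in\mathcal V$ and $h<H$ satisfy

$$|\phi^\top(\psi'_h-\psi_h)V|\le2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\le b_h^k,\tag{13}$$

by the Cauchy–Schwarz and AM–GM inequalities. At $h=H$ we only use $V=0$. For any learner, Lemma 11(a) gives

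$$\mathbb E\sum_kU_k(\pi^k)\le H\beta\sqrt{dK}\,(1+2\log(K+1))=\widetilde O(\sqrt{H^4d^3K}).\tag{14}$$

**Lemma 6 (Simulation).** *On $\mathcal E$, for all $\psi'\in\Psi_k$, $\pi\in\Pi_2$ and $w\in W$,*

$$|\langle w,\mu^{\pi,\psi'}-\mu^{\pi,\psi}\rangle|\le2\beta\,\mathbb E_{\pi,\psi}\sum_h\|\phi(x_h,a_h)\|_{(\Lambda_h^k)^{-1}}\le U_k(\pi).$$

**Proof.** Let $V'_h$ be the value function of $\pi$ under model $\psi'$ and loss vector $w$. It satisfies $|V_h'|\le H-h+1$ and

$$V_h'=\big\langle\pi_h,\ \phi^\top(w_h+\psi_h'V_{h+1}')\big\rangle,\qquad\|w_h+\psi_h'V_{h+1}'\|\le H\sqrt d.$$

Hence $V_h'\in\mathcal V$. Telescoping along a trajectory of the true model gives

$$\langle w,\mu^{\pi,\psi'}-\mu^{\pi,\psi}\rangle=\mathbb E_{\pi,\psi}\sum_h\phi(x_h,a_h)^\top(\psi_h'-\psi_h)V_{h+1}'.$$

Now apply (13). ∎

**Lemma 7 (Log-linear comparator).** *For every $w\in W$, some $\pi^\circ\in\Pi_1$ satisfies $\langle w,\mu^{\pi^\circ,\psi}\rangle\le\min_\pi\langle w,\mu^{\pi,\psi}\rangle+1/K$.*

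**Proof.** The optimal Q-functions $Q_h^\star$ for $(\psi,w)$ are linear, with coefficient norm at most $H\sqrt d$. Take $\pi_h^\circ=\pi_{Q_h^\star}$ and sum (12) along its trajectory. ∎

### A.1 Quadratic logits

In episode $k$, choose $\psi^k\in\Psi_k$ by a fixed rule. For each $w\in W$, define a policy $\pi^w$ by backward recursion from $\widetilde V_{H+1}=0$:

$$q_h=\phi^\top(w_h+\psi_h^k\widetilde V_{h+1})-b_h^k,\qquad\pi_h^w=\pi_{q_h},\qquad\widetilde V_h=\operatorname{clip}_{H-h+1}\langle\pi_h^w,q_h\rangle.$$

Then $q_h\in\mathcal Q$, $\widetilde V_h\in\mathcal V$ and $\pi^w\in\Pi_2$. Moreover, $\pi^w$ is continuous in $w$.

**Lemma 8 (Optimism and its cost).** *On $\mathcal E$, for all $w\in W$ and all policies $\pi$,*

$$\langle w,\mu^{\pi^w,\psi}-\mu^{\pi,\psi}\rangle\le2U_k(\pi^w)+1/K.$$

**Proof.** By (13),

$$-2b_h^k\le q_h-\phi^\top(w_h+\psi_h\widetilde V_{h+1})\le0.\tag{15}$$

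Let $V_h^\star\ge-(H-h+1)$ be the optimal value function for $(\psi,w)$. Backward induction with (12) and the upper bound in (15) gives

$$\widetilde V_h\le V_h^\star+\frac{H-h+1}{KH}.$$

Since $\psi^k$ defines transition probabilities, $q_h\le H-h+1$. Clipping can therefore only increase the value, so $\widetilde V_h\ge\langle\pi_h^w,q_h\rangle$. Unrolling the lower bound in (15) under $\pi^w$ gives

$$\langle w,\mu^{\pi^w,\psi}\rangle-\widetilde V_1(x_1)\le2U_k(\pi^w).$$

The two estimates prove the claim. ∎

**Proof of Theorem 3(a).** Start with $y_1=0\in\mathbb R^{dH}$ and set $\eta=1/(2\sqrt{dK})$. In episode $k$, Brouwer's theorem gives a fixed point $w^k$ of the continuous map

$$w\mapsto\operatorname{Proj}_W\big(w+\mu^{\pi^w,\psi^k}-y_k\big)$$

from $W$ to itself. Select one by a fixed rule and play $\pi^k=\pi^{w^k}$. After observing the losses, update

$$y_{k+1}=y_k-\eta(\theta^k-w^k).$$

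This is an $(F_{\rm quad},0)$-learner.

Write $\mu^k=\mu^{\pi^k,\psi}$ and $\widehat\mu^k=\mu^{\pi^k,\psi^k}$. Let $\mu^\star$ be the true expected features of the best policy in hindsight. Then

$$\begin{aligned}
\langle\theta^k,\mu^k-\mu^\star\rangle
={}&\underbrace{\langle\theta^k-w^k,\mu^k-\widehat\mu^k\rangle}_{(i)}
+\underbrace{\langle\theta^k-w^k,\widehat\mu^k-y_k\rangle}_{(ii)}\\
&+\underbrace{\langle\theta^k-w^k,y_k-\mu^\star\rangle}_{(iii)}
+\underbrace{\langle w^k,\mu^k-\mu^\star\rangle}_{(iv)}.
\end{aligned}$$

On $\mathcal E$, Lemma 6 bounds $(i)$ by $2U_k(\pi^k)$, and Lemma 8 bounds $(iv)$ by $2U_k(\pi^k)+1/K$. Term $(ii)$ is nonpositive, by the optimality condition for the projection and $\theta^k\in W$. Since $\|\theta^k-w^k\|^2\le4dH$, Lemma 11(b) bounds the sum of the terms $(iii)$ by $2H\sqrt{dK}$. Taking expectations and using (14) finishes the proof. ∎

### A.2 Linear logits

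**Proof of Theorem 3(b).** Let $N=\lceil(\beta^2dK^2)^{1/3}\rceil\le K$. In each episode $k\le N$, play a policy that attains

$$\omega_k=\max\big\{\langle w,\mu^{\pi,\psi'}-\mu^{\pi,\psi''}\rangle:\ w\in W,\ \pi\in\Pi_1,\ \psi',\psi''\in\Psi_k\big\}.$$

The maximum exists by compactness, and $\omega_k$ is nonincreasing. Applying Lemma 6 to both models, and then Lemma 11(a) with Cauchy–Schwarz, gives

$$\mathbb E[\mathbf 1_{\mathcal E}\,\omega_N]\le\frac{4\beta}N\,\mathbb E\sum_{k\le N}\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\le4\beta H\sqrt{\frac{2d\log(N+1)}N}.\tag{16}$$

Next fix $\psi'\in\Psi_N$. For $k>N$, play

$$\pi_h^k(a\mid x)\propto\exp\Big(-\eta\sum_{N<j<k}Q_h^j(x,a)\Big),\qquad\eta=\sqrt{\frac{\log(e|\mathcal A|)}{H^2K}},$$

where $Q^j$ is the exact Q-function of $\pi^j$ under $(\psi',\theta^j)$. Each $Q_h^j$ takes values in $[0,H]$, and is linear with coefficient norm at most $H\sqrt d$. Since $\eta K\le\tau$, these policies lie in $\Pi_1$.

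For any policy $\pi$, the performance difference identity in model $\psi'$ and Lemma 11(c) give

$$\begin{aligned}
\sum_{k>N}\langle\theta^k,\mu^{\pi^k,\psi'}-\mu^{\pi,\psi'}\rangle
&=\sum_h\mathbb E_{\pi,\psi'}\sum_{k>N}\langle\pi_h^k-\pi_h,Q_h^k\rangle(x_h)\\
&\le2H^2\sqrt{K\log(e|\mathcal A|)}.
\end{aligned}$$

Take $\pi=\pi^\circ$ from Lemma 7, applied to $w=\frac1K\sum_{k\le K}\theta^k$. On $\mathcal E$, replacing $\psi'$ by $\psi$ changes the value of any policy in $\Pi_1$ by at most $\omega_N$. Hence

$$\mathrm{Regret}\le HN+2K\omega_N+2H^2\sqrt{K\log(e|\mathcal A|)}+1.$$

By (16) and the choice of $N$, the first two terms contribute $\widetilde O(HN)=\widetilde O(dH^{5/3}K^{2/3})$ in expectation. ∎

**Proof of Theorem 3(c).** Define the decreasing compact convex sets

$$\mathcal C_k=\operatorname{conv}\{\mu^{\pi,\psi'}:\ \pi\in\Pi_1,\ \psi'\in\Psi_k\}.$$

With $\eta=1/(2\sqrt{dK})$, let $y_1=\operatorname{Proj}_{\mathcal C_1}(0)$ and $y_{k+1}=\operatorname{Proj}_{\mathcal C_{k+1}}(y_k-\eta\theta^k)$. In episode $k$, draw $(\pi^k,\psi^k)\in\Pi_1\times\Psi_k$ so that $\mu^{\pi^k,\psi^k}$ has conditional mean $y_k$, and play $\pi^k$.

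Let $\pi^\circ$ be as in the proof of (b). Then

$$\mathrm{Regret}\le1+\sum_k\langle\theta^k,\mu^{\pi^k,\psi}-\mu^{\pi^k,\psi^k}\rangle+\sum_k\langle\theta^k,\mu^{\pi^k,\psi^k}-y_k\rangle+\sum_k\langle\theta^k,y_k-\mu^{\pi^\circ,\psi}\rangle.$$

On $\mathcal E$, the first sum is at most $\sum_kU_k(\pi^k)$ by Lemma 6. The third is at most $2H\sqrt{dK}$ by Lemma 11(b), since $\mu^{\pi^\circ,\psi}$ belongs to every $\mathcal C_k$.

The second sum, stopped if $\Psi_k$ becomes empty, is a martingale, because $\theta^k$ does not depend on the current draw. Its increments are bounded by $H$, so its expected absolute value is at most $H\sqrt K$. The claim follows from (14). ∎

## B Technical tools

**Lemma 9 (Spherical harmonics).** *Let $d\ge3$. Every orthogonally invariant space of continuous functions on a sphere centered at the origin of $\mathbb R^d$, with dimension below $d(d+1)/2-1$, consists of affine functions.*

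**Proof.** We use the classical decomposition into spherical harmonics (see Dai and Xu, 2013, Chapter 1). The square-integrable functions on the sphere form the orthogonal sum of pairwise inequivalent irreducible spaces $\mathcal Y_j$, $j\ge0$. A finite-dimensional invariant subspace is therefore a sum of some of these spaces.

The spaces $\mathcal Y_0$ and $\mathcal Y_1$ consist of the constant and linear functions. For $j\ge2$,

$$\dim\mathcal Y_j=\binom{j+d-2}{d-2}+\binom{j+d-3}{d-2}\ge\frac{d(d+1)}2-1.$$

So only $\mathcal Y_0$ and $\mathcal Y_1$ can occur. ∎

The following bound combines the self-normalized inequality of Abbasi-Yadkori et al. (2011) with the covering argument of Jin et al. (2020). It appears in Appendix B of Cassel and Rosenberg (2024).

**Lemma 10 (Uniform regression error).** *Let $\mathcal V$ be a fixed class of functions $\mathcal X\to[-H,H]$ that has a $1/(2K)$-cover of size $\mathcal N$ in supremum norm. There is an absolute constant $C$ such that, for any learner, with probability at least $1-1/K$,*

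$$\|(\psi_h-\widehat\psi_h^k)V\|_{\Lambda_h^k}\le CH\sqrt{d\log(K+1)+\log(HK\mathcal N)}$$

*for all $k\le K$, $h<H$ and $V\in\mathcal V$.*

Finally, we use three standard deterministic inequalities. Parts (a) and (c) can be found in Appendix B of Cassel and Rosenberg (2024). Part (b) is the telescoping argument of Zinkevich (2003).

**Lemma 11.**

*(a) If $\|z_k\|\le1$ in $\mathbb R^d$ and $\Lambda_k=I+\sum_{j<k}z_jz_j^\top$, then*

$$\sum_{k\le N}\|z_k\|^2_{\Lambda_k^{-1}}\le2d\log(N+1).$$

*(b) If $\eta>0$ and $\|y_{k+1}-\mu\|\le\|y_k-\eta g_k-\mu\|$ for all $k<K$, then*

$$\sum_{k\le K}\langle g_k,y_k-\mu\rangle\le\frac{\|y_1-\mu\|^2}{2\eta}+\frac\eta2\sum_{k\le K}\|g_k\|^2.$$

*(c) Exponential weights on $\mathcal A$, started from the uniform distribution with step size $\eta>0$, has regret at most $\log|\mathcal A|/\eta+\eta H^2K$ on any sequence of at most $K$ loss vectors in $[0,H]^{\mathcal A}$.*
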